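# Minimal feedback gains for finite-time impulse stabilization of degenerate singular parabolic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the feedback operators can be when the equation $\partial_ty=(x^\alpha y_x)_x+\mu x^{-\beta}y$ on $(0,1)$, with $0\le\alpha<2$ and a sub-critical or critical potential, is stabilized at time $T$ by impulses supported in $(0,a)$. The feedback must work from every sampling time, not only from $t=0$. On geometric sampling times the gains must then be unbounded. On the sampling times $Tk/(k+1)$, with impulses at the midpoints, bounded gains suffice, and the infimum of the possible bounds is exactly $e^{d^2/(4T)}-1$, where $d=\int_a^1x^{-\alpha/2}dx$. If the times may be chosen freely, a positive sequence bounds the gains of some stabilizer if and only if it is not summable. For feedback acting at all times, a gain $\Gamma/(T-t)^2$ is sufficient when $\Gamma>d^2/4$ and insufficient when $\Gamma<d^2/4$. The proof stores and amplifies a copy of the state inside the control region.

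## 1 Introduction

This paper concerns the size of the feedback operators in the impulse controlled system

$$
\begin{cases}
\partial_t y-(x^\alpha y_x)_x-\dfrac{\mu}{x^\beta}\,y=0, & x\in(0,1),\ t\in(0,T)\setminus\{\tau_k:k\ge0\},\\[4pt]
y(\tau_k)=y(\tau_k^-)+\mathbf 1_\omega\,\mathcal L_k\,y(t_k), & k\ge0 .
\end{cases}\tag{1.1}
$$

We impose $y(1,t)=0$, together with $y(0,t)=0$ if $\alpha<1$ and $(x^\alpha y_x)(0,t)=0$ if $\alpha\ge1$. The control region is $\omega=(0,a)$ with $0<a<1$. Each $\mathcal L_k:L^2(0,1)\to L^2(\omega)$ is a bounded linear operator, whose norm we call its *gain*. The sampling times $t_k$ and the impulse times $\tau_k$ form a *schedule*, by which we mean

$$0=t_0<\tau_0<t_1<\tau_1<\cdots,\qquad \tau_k\to T .$$

We write $\sigma_k=T-\tau_k$ and $\sigma_{-1}=T$. The potential is sub-critical or critical, that is, one of the following holds:

$$
\begin{aligned}
&\alpha\in[0,2),\quad 0<\beta<2-\alpha,\quad \mu\in\mathbb R;\\
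&\alpha\in[0,2)\setminus\{1\},\quad \beta=2-\alpha,\quad \mu\le(1-\alpha)^2/4 .
\end{aligned}\tag{1.2}
$$

Finite-time stabilization of the heat equation was obtained by Coron and Nguyen [4] in one dimension and by Xiang [17] in every dimension. Both concatenate stationary feedbacks with larger and larger decay rates $\lambda$. The linear feedbacks of [17] have gains of order $e^{C\sqrt\lambda}$, which becomes $e^{C/(T-t)}$ on a dyadic partition of $(0,T)$. See [7, 18] for recent work on quantitative rapid stabilization.

Rapid stabilization by impulses goes back to Phung, Wang and Xu [15]. Buffe and Phung [2] reached zero in finite time for a degenerate equation by letting the impulses accumulate at $T$, and dynamic boundary conditions were treated in [3]. Zouhair, El Guermai and Ouelddris [19] studied (1.1), using the one-time observation estimate of [12] and the schedule

$$t_k=T(1-b^{-k}),\qquad \tau_k=\tfrac12(t_k+t_{k+1}),\qquad b>1. \tag{1.3}$$

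In [19] the impulses $\mathcal L_ky(t_k)$ tend to zero, but the bound on the operators $\mathcal L_k$ grows like $\exp(Cb^k)$. It is the gain that multiplies an error in the measurement of $y(t_k)$. We therefore ask whether the gains must blow up, and how small they can be.

**Definition 1.1.** The sequence $(\mathcal L_k)$ is a *finite-time stabilizer* if, for every $n\ge0$ and every datum $y(t_n)\in L^2(0,1)$, the solution of (1.1) on $[t_n,T)$ tends to $0$ in $L^2(0,1)$ as $t\to T^-$.

The definition in [19] asks this only for $n=0$, although the construction there treats an arbitrary datum at each $t_n$. The stronger form says that a disturbance occurring before $T$ is rejected. Without it, our lower bounds fail (Remark 4.1).

Let $\ell(x)=\int_x^1r^{-\alpha/2}\,dr$ be the intrinsic distance from $x$ to $1$, and put

$$d=\ell(a),\qquad \Gamma_*=\frac{d^2}{4}=\Big(\frac{1-a^{1-\alpha/2}}{2-\alpha}\Big)^2 .$$

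**Theorem 1.2.** *Assume (1.2) and let $\omega=(0,a)$.*

*(i) On every schedule, every finite-time stabilizer satisfies*

$$\limsup_{k\to\infty}\ \sigma_k\sum_{j=0}^k\log(1+\|\mathcal L_j\|)\ \ge\ \Gamma_* . \tag{1.4}$$

*(ii) Let $\Gamma>\Gamma_*$ and $0<\kappa<\Gamma$. There is $b_*>1$ with the following property. On every schedule with $\limsup_k\sigma_{k-1}/\sigma_k<b_*$, there are finite rank operators $\mathcal L_k$ and a constant $C$ such that*

$$\log(1+\|\mathcal L_k\|)\le\frac{\Gamma}{\sigma_k}-\frac{\Gamma}{\sigma_{k-1}},\qquad k\ge0, \tag{1.5}$$

*and every solution started at any $t_n$ satisfies*

$$\|y(t)\|\le C\exp\Big(\frac{C}{T-t_n}-\frac{\kappa}{T-t}\Big)\|y(t_n)\|,\qquad t_n\le t<T. \tag{1.6}$$

*In particular, if $\sigma_{k-1}/\sigma_k\to1$, the infimum of the left side of (1.4) over all finite-time stabilizers equals $\Gamma_*$.*

**Corollary 1.3.** *Under the same assumptions, the following hold.*

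*(a) If $t_k=Tk/(k+1)$ and $\tau_k=\frac12(t_k+t_{k+1})$, then*

$$\inf\Big\{\sup_k\|\mathcal L_k\|\ :\ (\mathcal L_k)\text{ is a finite-time stabilizer}\Big\}=e^{d^2/(4T)}-1 .$$

*(b) Let $g_k>0$. There exist a schedule and a finite-time stabilizer with $\|\mathcal L_k\|\le g_k$ for all $k$ if and only if $\sum_kg_k=\infty$.*

*(c) On the schedule (1.3), every finite-time stabilizer satisfies*

$$\limsup_{k\to\infty}\ b^{-k}\log(1+\|\mathcal L_k\|)\ge\frac{b-1}{b+1}\,\frac{d^2}{2T}.$$

Thus the growth $\exp(Cb^k)$ is forced by the geometric schedule, and it disappears on denser ones. For the heat equation with $a=1/2$ and $T=1$, the threshold in (a) is $e^{1/16}-1\approx0.064$.

We obtain Theorem 1.2(ii) by sampling a feedback for the system

$$\partial_ty-(x^\alpha y_x)_x-\mu x^{-\beta}y=\mathbf 1_\omega K(t)y, \tag{1.7}$$

where $K(t):L^2(0,1)\to L^2(\omega)$ is linear, strongly measurable in $t$, and locally bounded on $[0,T)$.

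**Theorem 1.4.** *Assume (1.2) and let $\omega=(0,a)$.*

*(i) If all solutions of (1.7), from all starting times in $[0,T)$, tend to $0$ as $t\to T^-$, then*

$$\limsup_{t\to T^-}\ (T-t)\int_0^t\|K(t')\|\,dt'\ge\Gamma_* .$$

*(ii) If $\Gamma>\Gamma_*$ and $0<\kappa<\Gamma$, there are finite rank operators $K(t)$ with $\|K(t)\|\le\Gamma(T-t)^{-2}$, and constants $B,C$, such that every solution started at any $t'\in[0,T)$ satisfies*

$$\|y(t)\|\le C\exp\Big(\frac{B}{T-t'}-\frac{\kappa}{T-t}\Big)\|y(t')\|,\qquad t'\le t<T .$$

To our knowledge, neither bounded impulse gains in the sense of Definition 1.1 nor a polynomial gain in (1.7) has been obtained before, even for the heat equation.

**Remark 1.5.** The constant $d^2/4$ is the one in Miller's lower bound for the cost of fast controls [14], and our lower bounds use his idea of testing against a solution that starts far from $\omega$. A related barrier for weighted observability is proved in [1]. For the cost of fast controls, $d^2/4$ is in general not the true constant [8, 11]. The main point here is that it is the true constant for feedback gains.

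The idea of the construction is as follows. A null control over a remaining time $\sigma$ may have to be $e^{c/\sigma}$ times larger than the state, and a small gain cannot produce it at once. Our feedback builds a copy of the low frequencies inside $\omega$ and amplifies it gradually. The copy is part of the state, so once it is large it can drive the null control through a small gain. For this to work, the null control must start slowly enough to stay below the copy, and the rest of the state must not corrupt the copy.

Section 2 contains the functional setting and constructs the slowly starting null controls. Section 3 proves Theorem 1.4(ii). Section 4 proves the lower bounds and the results on impulses. Section 5 gives a non-sharp version for the heat equation in any dimension.

## 2 Functional setting

Let $H=L^2(0,1)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Functions on subintervals are extended by zero. Let $A$ be the realization of $u\mapsto(x^\alpha u_x)_x+\mu x^{-\beta}u$ constructed in [16] and recalled in [19, Section 2]. We use only the following two facts.

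- $A$ is self-adjoint, bounded above, and has compact resolvent.
- Elements of $D(A)$ belong to $H^2_{\rm loc}((0,1])$ and vanish at $1$. Any function with these two properties that agrees near $0$ with an element of $D(A)$ belongs to $D(A)$.

Fix $\nu\ge0$ such that $P:=\nu-A\ge1$. Let $\mathcal P$ be the corresponding differential expression, and put $S(t)=e^{-tP}$. Let $(\phi_j)$ be an orthonormal basis with $P\phi_j=\lambda_j\phi_j$. We write $E(\xi)$ for the span of the $\phi_j$ with $\lambda_j\le\xi^2$, and $\Pi(\xi)$ for the orthogonal projection onto it.

If $c\in(0,1)$, and $\chi\in C^\infty([0,1])$ is constant near $0$, the closed graph theorem gives

$$\|u\|_{H^2(c,1)}\le C_c\|Pu\|,\qquad \|P(\chi u)\|\le C_\chi\|Pu\|,\qquad u\in D(A). \tag{2.1}$$

### 2.1 Basic estimates

The four lemmas below adapt classical arguments. The first uses Davies' method [5].

**Lemma 2.1.** *For $0<x_1<x_2<1$ and $t>0$,*

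$$\|\mathbf 1_{(x_2,1)}S(t)\mathbf 1_{(0,x_1)}\|=\|\mathbf 1_{(0,x_1)}S(t)\mathbf 1_{(x_2,1)}\|\le e^{-(\ell(x_1)-\ell(x_2))^2/(4t)} .$$

*Proof.* The two operators are adjoint. For $k>0$, take a smooth $\varphi$, constant near $0$, with $\varphi(x_1)=0$ and $0\le\varphi'\le kx^{-\alpha/2}$, and with $\varphi'=kx^{-\alpha/2}$ on $[x_1,1]$. If $u(t)=S(t)u_0$, an integration by parts away from $0$ gives

$$\frac12\frac{d}{dt}\|e^\varphi u\|^2=-\langle P(e^\varphi u),e^\varphi u\rangle+\int_0^1x^\alpha\varphi'^2e^{2\varphi}u^2\,dx\le k^2\|e^\varphi u\|^2 .$$

Hence the first norm is at most $\exp\big(k^2t-k(\ell(x_1)-\ell(x_2))\big)$. Minimize over $k$. ∎

Let $\psi(x,\lambda)$ solve $\mathcal P\psi=\lambda\psi$ with $\psi(1,\lambda)=0$ and $\psi_x(1,\lambda)=1$. It is holomorphic on $\{\operatorname{Re}x>0\}\times\mathbb C$, and $\phi_j=\phi_j'(1)\psi(\cdot,\lambda_j)$.

**Lemma 2.2.** *For $c\in(0,1)$,*

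$$|\psi(x,\lambda)|+|\psi_x(x,\lambda)|\le C_c\,e^{\ell(c)\sqrt{|\lambda|}},\qquad x\in[c,1],\ \lambda\in\mathbb C. \tag{2.2}$$

*For $x$ in a compact subset of $\{\operatorname{Re}x>0\}$, one has $|\psi(x,\lambda)|\le Ce^{C\sqrt{|\lambda|}}$. Moreover,*

$$\sum_j|u_j\phi_j'(1)|\le C\xi^2\|u\|\qquad\text{for }u=\sum_ju_j\phi_j\in E(\xi). \tag{2.3}$$

*Proof.* Put $k=1+\sqrt{|\lambda|}$ and $\Psi=(k\psi,\,x^{\alpha/2}\psi_x)$. Then $|\Psi(1)|=1$ and

$$\Psi_1'=kx^{-\alpha/2}\Psi_2,\qquad \Psi_2'=x^{-\alpha/2}\,\frac{\nu-\lambda-\mu x^{-\beta}}{k}\,\Psi_1-\frac{\alpha}{2x}\Psi_2 .$$

So $|\Psi'|\le(k|x|^{-\alpha/2}+C)|\Psi|$ on compact sets. Gronwall's lemma on the segment from $1$ to $x$ gives both bounds on $\psi$. For (2.3), apply the inequality $|v'(1)|\le C\|Pv\|$ from (2.1) to $v=\sum\pm u_j\phi_j$ with suitable signs. ∎

In the next two lemmas, $\omega_0=(0,a_0)$ with $a_0\in(0,1)$ arbitrary.

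**Lemma 2.3.** *There is $C_0$ such that $\|u\|\le e^{C_0\xi}\|u\|_{L^2(\omega_0)}$ for all $\xi>0$ and $u\in E(\xi)$.*

*Proof.* We may assume $\xi\ge1$ and $\|u\|=1$. By Lemma 2.2, $u$ extends holomorphically to the disc $\{|x-1|<1-a_0/4\}$ and is bounded there by $e^{C\xi}$. On $I=[a_0/2,a_0]$ we have

$$\sup_I|u|^2\le C\|u\|_{L^2(I)}\|u\|_{H^1(I)}\le C\xi^2\|u\|_{L^2(\omega_0)} .$$

The two-constants theorem in the disc slit along $I$ gives $\sup_{[a_0,1]}|u|\le e^{C\xi}\|u\|_{L^2(\omega_0)}^{\vartheta}$, with a larger $C$ and some $\vartheta\in(0,1)$ depending only on $a_0$. Therefore $1\le(1+e^{C\xi})\|u\|^{\vartheta}_{L^2(\omega_0)}$. ∎

By duality, $\Pi(\xi):L^2(\omega_0)\to E(\xi)$ has a linear right inverse $\mathcal R(\xi)$ of norm at most $e^{C_0\xi}$. The next lemma is the Lebeau–Robbiano iteration [9].

**Lemma 2.4.** *There is $C_1>0$ such that, for $0<\sigma\le1$, every $y_0\in H$ is steered to $0$ in time $\sigma$ by the equation $\partial_ty+Py=f$, with $f$ linear in $y_0$, supported in $\omega_0$, and $\sup_t\|f(t)\|\le e^{C_1/\sigma}\|y_0\|$.*

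*Proof.* Split $(0,\sigma)$ into consecutive intervals of lengths $2\delta_j$, where $\delta_j=2^{-j-2}\sigma$, and put $\xi_j=D/\delta_j$. Let $y_j$ be the state at the start of the $j$th interval, and count time from there. On the first half use

$$f(t)=-\delta_j^{-1}\mathcal R(\xi_j)\Pi(\xi_j)S(t)y_j,$$

and on the second half use $f=0$. Then $\Pi(\xi_j)y=0$ at the midpoint. For $D$ large, independently of $\sigma$,

$$\|y_{j+1}\|\le(1+e^{C_0D/\delta_j})e^{-D^2/\delta_j}\|y_j\|\le e^{-D^2/(2\delta_j)}\|y_j\|,\qquad \|f(t)\|\le e^{D^2/(4\delta_j)}\|y_j\| .$$

Since $\delta_{j-1}=2\delta_j$, we get $y_j\to0$ and $\sup\|f\|\le e^{D^2/\sigma}\|y_0\|$. ∎

### 2.2 Null controls with a slow start

Fix $\gamma>\Gamma_*$. Choose $a_0<a_1<a$, $q\in(0,1)$ and $\gamma_1$ such that

$$\frac{\ell_0^2}{4q}<\gamma_1<\gamma,\qquad \ell_0:=\ell(a_0).$$

Put $\omega_i=(0,a_i)$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ near $[0,a_0]$ and to $0$ near $[a_1,1]$. By Lemma 2.1 there is $c_0>0$ such that

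$$\|(1-\chi)S(t)\mathbf 1_{\omega_0}\|\le e^{-c_0/t},\qquad \|(1-\mathbf 1_\omega)S(t)\mathbf 1_{\omega_1}\|\le e^{-c_0/t},\qquad t>0. \tag{2.4}$$

From here to the end of Section 3, functions are parametrized by the **remaining time** $s=T-t$. A dot denotes $\partial_t=-\partial_s$, so solutions evolve towards smaller $s$.

**Proposition 2.5.** *There is $M\ge4$ with the following property. For $0<\sigma\le1$ and $u\in E(1/\sigma)$, there is a measurable $f:[\sigma/M,\sigma]\to L^2(\omega_1)$, linear in $u$, such that*

$$\|f(s)\|\le\exp\Big(\frac\gamma s-\frac{\gamma+2}{\sigma}\Big)\|u\|, \tag{2.5}$$

*and the solution of $\dot y+Py=f$, $y(\sigma)=u$, satisfies $y(\sigma/M)=0$.*

*Proof.* For $g$ holomorphic on $\{\operatorname{Re}z>0\}$, write $|g|_s=\sup_{|z-s|\le qs}|g(z)|$. Let $u=\sum u_j\phi_j$ and $U(s)=S(\sigma-s)u$.

*Step 1: solving the equation sideways.* We use a series of the kind employed in the flatness approach [13]. Expand

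$$\psi(x,\lambda_j-\varrho)=\sum_{i\ge0}\psi_{j,i}(x)\varrho^i .$$

Then $\psi_{j,i}(1)=0$ and $(\lambda_j-\mathcal P)\psi_{j,i}=\psi_{j,i-1}$, with $\psi_{j,-1}=0$. Since $\sqrt{\lambda_j}\le1/\sigma$, (2.2) and Cauchy's inequality on $|\varrho|=(2i/\ell_0)^2$ give

$$|\psi_{j,i}|+|\psi_{j,i}'|\le Ce^{\ell_0/\sigma}\Big(\frac{e\ell_0}{2i}\Big)^{2i}\quad\text{on }[a_0,1],$$

where the last factor is $1$ for $i=0$. For $x\in[a_0,1]$ and $0<s\le\sigma$, set

$$Y_g(x,s)=\sum_ju_j\phi_j'(1)e^{-\lambda_j(\sigma-s)}\sum_{i\ge0}(-1)^ig^{(i)}(s)\,\psi_{j,i}(x).$$

We have $|g^{(i)}(s)|\le i!\,(qs)^{-i}|g|_s$, and $i!\le e\sqrt i\,(i/e)^i$ for $i\ge1$. With $X=\ell_0^2/(4qs)$, this yields

$$\sum_{i\ge0}\frac{i!}{(qs)^i}\Big(\frac{e\ell_0}{2i}\Big)^{2i}\le1+e^2\sum_{i\ge1}\frac{X^i}{(i-1)!}\le Ce^{\gamma_1/s}.$$

The series for $Y_g$ and its $s$-derivative therefore converge in $C^1([a_0,1])$, locally uniformly in $s$. By the recursion they also converge in $C^2([a_0,1])$. The sum $\dot Y_g+\mathcal PY_g$ telescopes to $0$, and $Y_g(1,s)=0$.

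Define $W_g=\chi gU+(1-\chi)Y_g$. Then $W_g(s)\in D(A)$, and

$$F_g:=\dot W_g+PW_g=\chi\dot g\,U+[\mathcal P,\chi](gU-Y_g)$$

is supported in $\omega_1$. Both $W_g$ and $F_g$ are linear in $g$ and in $u$, and $W_1=U$, $F_1=0$. The bounds above, with (2.1) and (2.3), give

$$\|W_g(s)\|+\|F_g(s)\|\le e^{C_2/\sigma+\gamma_1/s}\,|g|_s\,\|u\|,\qquad 0<s\le\sigma, \tag{2.6}$$

with $C_2>0$ independent of $g$, $u$, $s$ and $\sigma$.

*Step 2: a holomorphic cutoff.* Put $R=C_2+2C_1+2\gamma+3$. We claim that there are $M\ge4$, independent of $\sigma$, and a function $\theta$, holomorphic on $\{\operatorname{Re}z>0\}$ and real on the positive axis, such that

$$|1-\theta|_s\le e^{(\gamma-\gamma_1)/s-R/\sigma}\quad(0<s\le\sigma),\qquad |\theta|_{2\sigma/M}\le e^{-RM/\sigma}. \tag{2.7}$$

The discs $|z-s|\le qs$ lie in the sector $|\arg z|\le\arcsin q$. Choose $p>1$ with $p\arcsin q<\pi/2$, and put $c=\cos(p\arcsin q)$. Let $N=\lceil R/\sigma\rceil\le(R+1)/\sigma$, and define

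$$\theta(z)=e^{-w}\sum_{i=0}^{N-1}\frac{w^i}{i!},\qquad w=N\Big(\frac{h\sigma}{z}\Big)^p,$$

where $h>0$ is so small that

$$(R+1)\log(4/c)+R\le\frac{(\gamma-\gamma_1)(1-q)}{e^2h}.$$

In the sector, $\operatorname{Re}w\ge c|w|$. We use the identity $1-\theta=\int_0^we^{-v}v^{N-1}dv/(N-1)!$ and the bound $\sum_{i<N}|w|^i/i!\le(2/c)^Ne^{c|w|/2}$ to get

$$|1-\theta|\le\Big(\frac{e|w|}{N}\Big)^N,\qquad |\theta|\le\Big(\frac2c\Big)^Ne^{-c|w|/2}.$$

If $(1-q)s\ge e^2h\sigma$, then $|w|\le e^{-2}N$ on the disc about $s$, so $|1-\theta|_s\le e^{-N}\le e^{-R/\sigma}$. Otherwise we use $|1-\theta|_s\le(4/c)^N$ and the choice of $h$. This proves the first part of (2.7).

On the disc about $2\sigma/M$ we have $|w|\ge N(hM/4)^p$. Since $p>1$, we can choose $M\ge4$ with $\frac c2(hM/4)^p-\log(2/c)\ge M$. Then $|\theta|_{2\sigma/M}\le e^{-NM}$, which proves the second part.

*Step 3: correcting the endpoints.* We have $F_\theta=-F_{1-\theta}$ and $u-W_\theta(\sigma)=W_{1-\theta}(\sigma)$. Hence (2.6) and (2.7) give

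$$\|F_\theta(s)\|\le e^{\gamma/s-(\gamma+3)/\sigma}\|u\|,$$

$$\|u-W_\theta(\sigma)\|\le e^{-(2C_1+\gamma+3)/\sigma}\|u\|,\qquad \|W_\theta(2\sigma/M)\|\le e^{-(2C_1+\gamma+3)M/\sigma}\|u\| .$$

By Lemma 2.4, let $f_1$ steer $u-W_\theta(\sigma)$ to $0$ during $[\sigma/2,\sigma]$, and let $f_2$ steer $W_\theta(2\sigma/M)$ to $0$ during $[\sigma/M,2\sigma/M]$. Both are bounded by $e^{-(\gamma+3)/\sigma}\|u\|$, and we extend them by zero. Take $f=F_\theta+f_1$ for $s>2\sigma/M$ and $f=f_2$ for $s\le2\sigma/M$. This control steers $u$ to $0$, and it satisfies (2.5) because $2\le e^{1/\sigma}$. ∎

## 3 Finite time stabilization

Let $\Gamma>\Gamma_*$ and $0<\kappa<\Gamma$. Fix $\gamma$ with $\max(\Gamma_*,\kappa)<\gamma<\Gamma$, and take $\omega_0,\omega_1,\chi,c_0,M$ from Section 2.2. Let $\eta\in(0,1/4)$ be any number with

$$\frac{\gamma+3\eta}{1-3\eta}\le\Gamma,\qquad \gamma-\eta\ge\kappa. \tag{3.1}$$

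Replacing $y$ by $e^{-\nu t}y$, it suffices to construct $K$ for the equation $\dot y+Py=K(s)y$.

### 3.1 A memory inside the control region

For a small $\varepsilon\in(0,1)$ and $m\ge0$, put

$$s_m=M^{-m}\min(T,\varepsilon),\qquad E_m=E(\varepsilon/s_m),\qquad Z_m(s)=S(s)\mathbf 1_{\omega_0}E_m,$$

and let $Z_{-1}(s)=\{0\}$. Denote by $Q_m(s)$ the orthogonal projection onto $Z_m(s)$. The spaces $Z_m(s)$ increase with $m$, and $\dim Z_m(s)=\dim E_m$ by Lemma 2.3.

If $y$ is a *free* solution, meaning $\dot y+Py=0$, then $\langle y(s),S(s)v\rangle$ is constant for every $v\in H$. Consequently,

$$w\perp Z_m(s')\ \Longrightarrow\ S(s'-s)w\perp Z_m(s),\qquad 0<s\le s'. \tag{3.2}$$

This exact invariance will protect the stored copy from the rest of the state.

**Lemma 3.1.** *If $\varepsilon$ is small enough, the following hold for all $m\ge0$.*

*(a) For $0<s\le2s_m$ and $z\in Z_m(s)$,*

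$$\|Pz\|+\|P(\chi z)\|\le\eta s^{-2}\|z\|,\qquad \|z-\chi z\|\le\eta\|z\| .$$

*(b) For $0<s\le s_m$ and $u\in E_m$, one has $\|u\|\le e^{1/s_m}\|Q_m(s)S(s_m-s)u\|$.*

*(c) If $y$ is a free solution and $\zeta(s)=Q_m(s)y(s)$, then for $s\le s_m$,*

$$\|\dot\zeta\|+\|P(\chi\zeta)\|\le\eta s^{-2}\|\zeta\| .$$

*Proof.* Put $\xi=\varepsilon/s_m\ge1$ and $L=(C_0+2)\xi$. For $s\le2s_m$ we have $s\xi^2\le2\xi$ and $1\le L\le2(C_0+2)\varepsilon/s$.

(a) Write $z=S(s)v$ with $v=\mathbf 1_{\omega_0}u$ and $u\in E_m$. By Lemma 2.3,

$$\|v\|^2=\langle\Pi(\xi)v,u\rangle\le e^{C_0\xi}\|\Pi(\xi)v\|\,\|v\| .$$

Therefore $\|z\|\ge e^{-s\xi^2}\|\Pi(\xi)v\|\ge e^{-L}\|v\|$. The function $\lambda e^{-s\lambda}$ decreases for $\lambda\ge L/s$. Splitting the spectrum at that point gives

$$\|Pz\|\le\frac Ls\|z\|+\frac Lse^{-L}\|v\|\le\frac{4(C_0+2)\varepsilon}{s^2}\|z\| .$$

With (2.1), this proves the first inequality for small $\varepsilon$. Next, (2.4) gives $\|z-\chi z\|\le e^{L-c_0/s}\|z\|$. For small $\varepsilon$ this factor is at most $e^{-c_0/(2s)}\le e^{-c_0/(4\varepsilon)}\le\eta$.

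(b) Put $v=\mathbf 1_{\omega_0}S(s_m)u$. Then $S(s)v$ belongs to $Z_m(s)$, has norm at most $\|v\|$, and satisfies $\langle S(s_m-s)u,S(s)v\rangle=\|v\|^2$. Hence

$$\|Q_m(s)S(s_m-s)u\|\ge\|v\|\ge e^{-L}\|u\|,$$

by Lemma 2.3. For small $\varepsilon$ we have $L\le1/s_m$.

(c) Write $\zeta(s)=S(s)v(s)$ with $v(s)\in\mathbf 1_{\omega_0}E_m$. For each fixed $v'\in\mathbf 1_{\omega_0}E_m$, the quantity $\langle\zeta,S(s)v'\rangle=\langle y,S(s)v'\rangle$ is constant. So $v(s)$ solves an invertible Gram system with smooth coefficients, and is smooth.

Differentiating these constants gives $\dot\zeta+P\zeta\perp Z_m(s)$. Differentiating $\zeta=S(s)v(s)$ gives $\dot\zeta-P\zeta\in Z_m(s)$. Thus $\dot\zeta+P\zeta$ and $\dot\zeta-P\zeta$ are orthogonal, so $\|\dot\zeta\|=\|P\zeta\|$. Now apply (a). ∎

We fix such an $\varepsilon$, and require also that $e^{-1/\varepsilon}\le\eta$.

**Lemma 3.2.** *For each $m\ge0$, every $y\in H$ has a unique decomposition*

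$$y=\chi z+u+w,\qquad z\in Z_{m-1}(s_m),\quad u\in E_m\cap Z_{m-1}(s_m)^\perp,\quad w\in Z_m(s_m)^\perp. \tag{3.3}$$

*Here $z$ is the only element of $Z_{m-1}(s_m)$ with $y-\chi z\perp Z_{m-1}(s_m)$. Moreover, $\|z\|\le2\|y\|$ and $\|u\|\le e^{1/s_m}\|u+w\|$.*

*Proof.* All spaces and projections are taken at $s_m$. By Lemma 3.1(a), the map $z\mapsto Q_{m-1}\chi z$ on $Z_{m-1}$ differs from the identity by at most $\eta$. So the equation $Q_{m-1}\chi z=Q_{m-1}y$ determines $z$, and $\|z\|\le2\|y\|$.

By Lemma 3.1(b) and equality of dimensions, $Q_m:E_m\to Z_m$ is bijective, with inverse of norm at most $e^{1/s_m}$. So $Q_mu=Q_m(y-\chi z)$ determines $u\in E_m$, and then $w$. Finally, $u\perp Z_{m-1}$ because both $y-\chi z$ and $w$ are orthogonal to $Z_{m-1}$. ∎

In (3.3), $\chi z$ is what remains of earlier copies, $u$ is the part to be controlled next, and $w$ is left to evolve freely.

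### 3.2 The feedback on one cycle

**Proposition 3.3.** *For each $m\ge0$ there is a measurable family of operators $K(s):H\to L^2(\omega_1)$, $s\in(s_{m+1},s_m]$, with*

$$K(s)=K(s)Q_m(s),\qquad \|K(s)\|\le\Gamma s^{-2},$$

*and with the following property. If $\dot y+Py=K(s)y$ and $y(s_m)$ is decomposed as in (3.3), then*

$$y(s_{m+1})=\chi z^++S(s_m-s_{m+1})w\qquad\text{for some }z^+\in Z_m(s_{m+1}), \tag{3.4}$$

*and, for $s\in[s_{m+1},s_m]$,*

$$\max\big\{e^{\kappa/s}\|y(s)\|,\ e^{\kappa/s_{m+1}}\|z^+\|\big\}\le e^{\kappa/s_m}\|z\|+2e^{2\gamma M/s_m}(\|u\|+\|w\|). \tag{3.5}$$

*Proof.* We first prescribe the trajectories. We then recover $K$ from a norm inequality, as in Douglas' factorization lemma [6].

Let $f$ be the control of Proposition 2.5 for $u$ and $\sigma=s_m$. Put $U(s)=S(s_m-s)u$, and let $V$ solve $\dot V+PV=f$ with $V(s_m)=0$. Thus $U+V$ vanishes at $s_{m+1}$. Set

$$r(s)=e^{\gamma(1/s-1/s_m)},\qquad \zeta_0(s)=Q_{m-1}(s)S(s_m-s)z,\qquad \zeta_1(s)=Q_m(s)U(s),$$

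and define

$$y(s)=S(s_m-s)w+U+V+(r-1)\chi\zeta_1+r^{-1}\chi\zeta_0. \tag{3.6}$$

The last two terms are the new copy, which grows, and the old copies, which decay. We have $y(s_m)=\chi z+u+w$ and $\dot y+Py=F$, where

$$F=f+\frac{\gamma}{s^2}\chi\,(r\zeta_1-r^{-1}\zeta_0)+(r-1)\big(\chi\dot\zeta_1+P(\chi\zeta_1)\big)+r^{-1}\big(\chi\dot\zeta_0+P(\chi\zeta_0)\big).$$

The source $F$ is supported in $\omega_1$, and it is a linear function of $(z,u)$ alone.

By (3.2), $Q_{m-1}\zeta_1=Q_{m-1}U=0$, so $\zeta_1\perp\zeta_0$. We may therefore write

$$\mathcal N(s):=\|r\zeta_1+r^{-1}\zeta_0\|=\|r\zeta_1-r^{-1}\zeta_0\|\ge\max\{r\|\zeta_1\|,\ r^{-1}\|\zeta_0\|\}.$$

From (2.5), Duhamel's formula and Lemma 3.1(b),

$$\max\{\|f(s)\|,\|V(s)\|\}\le r\,e^{-2/s_m}\|u\|\le e^{-1/s_m}\,r\|\zeta_1\|\le\eta\,\mathcal N. \tag{3.7}$$

Together with Lemma 3.1(c), applied with the indices $m$ and $m-1$, this gives

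$$\|F(s)\|\le(\gamma+3\eta)s^{-2}\mathcal N(s). \tag{3.8}$$

On the other hand, $Q_m(s)$ annihilates the first term of (3.6), by (3.2). Hence

$$Q_my=r\zeta_1+r^{-1}\zeta_0+Q_m\big[V+(r-1)(\chi\zeta_1-\zeta_1)+r^{-1}(\chi\zeta_0-\zeta_0)\big].$$

By (3.7) and Lemma 3.1(a),

$$\|Q_m(s)y(s)\|\ge(1-3\eta)\mathcal N(s). \tag{3.9}$$

Consider the linear map $J(s):(z,u)\mapsto Q_m(s)y(s)$, which is continuous in $s$. If $J(s)(z,u)=0$, then $\zeta_0(s)=\zeta_1(s)=0$. Lemma 3.1(b) then gives $u=0$, and Lemma 3.1(c) with Gronwall's lemma gives $z=0$. By Lemma 3.2, the pairs $(z,u)$ form a space of dimension $\dim Z_m(s)$. So $J(s)$ is a bijection onto $Z_m(s)$.

Regarding $F(s)$ as a linear map of $(z,u)$, we define

$$K(s)=F(s)J(s)^{-1}Q_m(s).$$

Then $\|K(s)\|\le\Gamma s^{-2}$ by (3.8), (3.9) and (3.1). Also $K(s)y(s)=F(s)$, so (3.6) is the unique mild solution of the closed loop.

Since $U+V$ vanishes at $s_{m+1}$, (3.4) holds with $z^+=(r-1)\zeta_1+r^{-1}\zeta_0$ evaluated at $s_{m+1}$. Lemma 3.1(c), (3.1) and (3.7) give

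$$r^{-1}\|\zeta_0\|\le e^{-\kappa(1/s-1/s_m)}\|z\|,\qquad \|U\|+\|V\|+(r-1)\|\zeta_1\|\le2r\|u\| .$$

As $e^{\kappa/s}r(s)\le e^{2\gamma M/s_m}$ on the cycle, (3.5) follows. ∎

### 3.3 Proof of Theorem 1.4(ii)

Define $K$ by Proposition 3.3 on each cycle, and let $K(s)=0$ for $s>s_0$. Let $\Phi(s,s')$, $s\le s'$, be the evolution operator of $\dot y+Py=K(s)y$. Gronwall's lemma gives

$$\|\Phi(s,s')\|\le e^{\Gamma(1/s-1/s')}. \tag{3.10}$$

Consider a solution started at $s_n$ with $\|y(s_n)\|=1$. For $m\ge n$, decompose $y(s_m)=\chi z_m+u_m+w_m$ as in (3.3), and put $v=u_n+w_n$. Then $\|z_n\|\le2$ and $\|v\|\le3$. By (3.4), (3.2) and Lemma 3.2,

$$z_{m+1}=z_m^+,\qquad u_{m+1}+w_{m+1}=S(s_m-s_{m+1})w_m .$$

In particular, the copies never feed back into $u_m$ or $w_m$. By induction, $w_m-S(s_n-s_m)v\in E_m$.

Let $\Pi_m$ be the orthogonal projection onto $E_m$. It follows that

$$\|(I-\Pi_m)w_m\|\le3e^{-\varepsilon^2(s_n-s_m)/s_m^2}.$$

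Since $Q_m(s_m)w_m=0$, Lemma 3.1(b) gives $\|\Pi_mw_m\|\le e^{1/s_m}\|(I-\Pi_m)w_m\|$. Hence

$$\|w_m\|\le6\exp\Big(\frac2{s_m}-\frac{\varepsilon^2s_n}{s_m^2}\Big).$$

Lemma 3.2 also gives $\|u_n\|\le3e^{1/s_n}$, and $\|u_m\|\le e^{1/s_m}\|w_{m-1}\|$ for $m>n$. So, for all $m\ge n$,

$$\|u_m\|+\|w_m\|\le12\exp\Big(\frac2{s_m}-\frac{\varepsilon^2s_n}{M^2s_m^2}\Big).$$

Put $B_0=(2\gamma M+3)^2M^2/(4\varepsilon^2)$. Young's inequality yields

$$e^{2\gamma M/s_m}(\|u_m\|+\|w_m\|)\le12\,e^{B_0/s_n}e^{-1/s_m}.$$

The series $\sum_me^{-1/s_m}$ converges. Iterating (3.5), we obtain $e^{\kappa/s}\|y(s)\|\le Ce^{(B_0+\kappa)/s_n}$ for all $s\le s_n$.

For an arbitrary starting time $s'\le T$, let $s_n$ be the largest term of the sequence with $s_n\le s'$. Then $1/s_n\le M/s'+1/s_0$. Using (3.10) on $[s_n,s']$, we conclude that

$$\|\Phi(s,s')\|\le Ce^{B/s'-\kappa/s},\qquad 0<s\le s'\le T, \tag{3.11}$$

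with $B=M(B_0+\kappa+\Gamma)$. ∎

## 4 Minimal gains and construction of the impulse feedback

We return to the variable $t$ and write $\tilde y=e^{-\nu t}y$. Between impulses, $\tilde y$ evolves by the contraction semigroup $S$. Its jump at $\tau_k$ is $e^{-\nu(\tau_k-t_k)}\mathbf 1_\omega\mathcal L_k\tilde y(t_k)$.

### 4.1 Proof of Theorems 1.2(i) and 1.4(i)

Put $\pi_k=\prod_{j\le k}(1+\|\mathcal L_j\|)$ and $\pi_{-1}=1$. If (1.4) fails, there is $\Gamma\in(0,\Gamma_*)$ with $\pi_k\le e^{\Gamma/\sigma_k}$ for large $k$. Choose $x_1\in(a,1)$ so close to $1$ that

$$\rho:=\frac{(d-\ell(x_1))^2}{4\Gamma}>1 .$$

Let $\varphi$ be a unit vector supported in $(x_1,1)$. By Lemma 2.1, $\|\mathbf 1_\omega S(\sigma_k)\varphi\|\le\pi_k^{-\rho}$ for large $k$.

Start from $\tilde y(t_n)=\varphi$. Then $\|\tilde y(t_k)\|\le\pi_{k-1}$, so the jump at $\tau_k$ has norm at most $\pi_k-\pi_{k-1}$. The function $\langle\tilde y(t),S(T-t)\varphi\rangle$ is constant between impulses and tends to $0$ as $t\to T^-$. Therefore, for large $n$,

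$$\langle\varphi,S(T-t_n)\varphi\rangle\le\sum_{k\ge n}(\pi_k-\pi_{k-1})\,\pi_k^{-\rho}.$$

The full series is at most $\int_1^\infty x^{-\rho}dx<\infty$. As $n\to\infty$, the right side tends to $0$ and the left side tends to $1$. This contradiction proves Theorem 1.2(i).

For Theorem 1.4(i), put $\pi(t)=\exp\int_0^t\|K\|$, and suppose that $\pi(t)\le e^{\Gamma/(T-t)}$ near $T$ for some $\Gamma\in(0,\Gamma_*)$. The solution with $\tilde y(t')=\varphi$ satisfies $\|\tilde y(t)\|\le\pi(t)$. The same pairing gives

$$\langle\varphi,S(T-t')\varphi\rangle\le\int_{t'}^T\pi'(t)\,\pi(t)^{-\rho}\,dt$$

for $t'$ near $T$. Letting $t'\to T$ gives the same contradiction. ∎

### 4.2 Proof of Theorem 1.2(ii)

Choose $\kappa<\kappa'<\Gamma'<\Gamma$ with $\Gamma'>\Gamma_*$. Carry out the construction of Section 3 for $(\Gamma',\kappa')$, taking in addition $2\eta\le\Gamma-\Gamma'$. Let $K$, $\Phi$ and $B$ be the resulting objects, still parametrized by the remaining time. Set

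$$b_*=\min\Big\{2,\ \frac{\kappa'}{\kappa},\ 1+\frac{c_0}{2(B+\Gamma)}\Big\},\qquad \delta_k=\sigma_{k-1}-\sigma_k,\qquad \Delta_k=\frac1{\sigma_k}-\frac1{\sigma_{k-1}} .$$

Fix $k_0\ge0$ such that, for all $k>k_0$,

$$\sigma_{k-1}\le b_*\sigma_k,\qquad \sigma_{k-1}\le s_0,\qquad \nu\sigma_{k-1}^2\le\eta .$$

We take $\mathcal L_k=0$ for $k\le k_0$.

*Step 1: the effect of $K$ between two impulse times.* For $k>k_0$, put

$$G_k=\Phi(\sigma_k,\sigma_{k-1})-S(\delta_k)=\int_{\sigma_k}^{\sigma_{k-1}}S(s-\sigma_k)K(s)\Phi(s,\sigma_{k-1})\,ds .$$

The range of $K(s)$ lies in $L^2(\omega_1)$. So (3.10) and (2.4) give

$$\|G_k\|\le e^{\Gamma'\Delta_k}-1,\qquad \|(1-\mathbf 1_\omega)G_k\|\le e^{\Gamma/\sigma_k-c_0/\delta_k}. \tag{4.1}$$

*Step 2: expressing $G_k$ through the sample at $t_k$.* Let $m$ be such that $\sigma_k\in(s_{m+1},s_m]$. Then $\sigma_{k-1}\le2s_m$. For $s\ge\sigma_k$, the operator $K(s)$ vanishes on $Z_m(s)^\perp$. By (3.2), a free solution starting in $Z_m(\sigma_{k-1})^\perp$ therefore solves the closed loop down to $\sigma_k$. Hence $G_k=G_kQ_m(\sigma_{k-1})$.

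Let $z(s)=S(s)v$ with $v\in\mathbf 1_{\omega_0}E_m$. For all $y\in H$,

$$\langle y,z(\sigma_{k-1})\rangle=\langle S(t_k-\tau_{k-1})y,\ z(T-t_k)\rangle .$$

Since $\dot z=Pz$, Lemma 3.1(a) gives $\|z(T-t_k)\|\le e^{\eta\Delta_k}\|z(\sigma_{k-1})\|$. It follows that

$$\|Q_m(\sigma_{k-1})y\|\le e^{\eta\Delta_k}\|S(t_k-\tau_{k-1})y\| .$$

The range of $S(t_k-\tau_{k-1})$ is dense. So there is a finite rank operator $\widehat G_k$ with

$$G_k=\widehat G_kS(t_k-\tau_{k-1}),\qquad \|\widehat G_k\|\le e^{\eta\Delta_k}\|G_k\| .$$

Define $\mathcal L_ky=e^{\nu(\tau_k-t_k)}(\widehat G_ky)|_\omega$. Since $\nu\delta_k\le\eta\Delta_k$,

$$\|\mathcal L_k\|\le e^{2\eta\Delta_k}(e^{\Gamma'\Delta_k}-1)\le e^{\Gamma\Delta_k}-1 .$$

This is (1.5).

*Step 3: decay.* Start at $t_n$ with $\|\tilde y(t_n)\|=1$, and put $n'=\max(n,k_0)$. Then $1/\sigma_{n'}\le C/(T-t_n)$, with $C$ independent of $n$. By (1.5), $\|\tilde y\|\le e^{\Gamma/\sigma_{n'}}$ on $[t_n,\tau_{n'}]$, which proves (1.6) on that interval.

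Write $y_k=\tilde y(\tau_k)$. For $k>n'$,

$$y_k=S(\delta_k)y_{k-1}+\mathbf 1_\omega G_ky_{k-1}=\Phi(\sigma_k,\sigma_{k-1})y_{k-1}-(1-\mathbf 1_\omega)G_ky_{k-1}.$$

Therefore

$$y_k=\Phi(\sigma_k,\sigma_{n'})y_{n'}-\sum_{j=n'+1}^k\Phi(\sigma_k,\sigma_j)(1-\mathbf 1_\omega)G_jy_{j-1}.$$

Put $X_k=e^{\kappa'/\sigma_k}\|y_k\|$. By (3.11) and (4.1),

$$X_k\le Ce^{(B+\Gamma)/\sigma_{n'}}+C\sum_{j=n'+1}^ke^{(B+\Gamma)/\sigma_j-c_0/\delta_j}X_{j-1},\qquad k\ge n' .$$

We have $\delta_j\le(b_*-1)\sigma_j$. By the choice of $b_*$, the exponential in the sum is at most $e^{-c_0/(2\delta_j)}\le2\delta_j/c_0$. Since $\sum\delta_j\le T$, the discrete Gronwall lemma gives $X_k\le Ce^{(B+\Gamma)/\sigma_{n'}}$.

Finally, let $t\in[\tau_k,\tau_{k+1})$ with $k\ge n'$. Then $\|\tilde y(t)\|\le\|y_k\|$, and

$$\frac{\kappa}{T-t}\le\frac{\kappa b_*}{\sigma_k}\le\frac{\kappa'}{\sigma_k}.$$

This proves (1.6). The last assertion of the theorem follows by summing (1.5) and letting $\Gamma\downarrow\Gamma_*$. ∎

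### 4.3 Proof of Corollary 1.3

(a) Here $T/\sigma_k=k+\frac32-\frac1{2(2k+3)}$. If $\sup_k\|\mathcal L_k\|\le g$, then (1.4) gives $T\log(1+g)\ge\Gamma_*$.

Conversely, let $g>e^{\Gamma_*/T}-1$, and choose $\Gamma$ with $\Gamma_*<\Gamma<T\log(1+g)$. We have $\sigma_{k-1}/\sigma_k\to1$ and $\Delta_k\to1/T$. So Theorem 1.2(ii) gives a stabilizer with $\|\mathcal L_k\|\le g$ for large $k$. Replacing the finitely many other operators by $0$ preserves the property in Definition 1.1.

(b) If $\sum g_k<\infty$, the left side of (1.4) is $0$, so no such stabilizer exists. If $\sum g_k=\infty$, fix $\Gamma>\Gamma_*$ and define $\tau_k$ by

$$\frac1{\sigma_k}=\frac1T+\frac1\Gamma\sum_{j\le k}\log\big(1+\min(g_j,1)\big).$$

Take any $t_k\in(\tau_{k-1},\tau_k)$ for $k\ge1$. Then $\sigma_k\to0$ and $\sigma_{k-1}/\sigma_k\to1$, and (1.5) gives $\|\mathcal L_k\|\le g_k$.

(c) Let $\Lambda$ be the upper limit in the statement. Since $\sigma_k=\frac12T(b+1)b^{-k-1}$, the left side of (1.4) is at most $\Lambda T(b+1)/(2(b-1))$. Comparing with $d^2/4$ gives the claim. ∎

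**Remark 4.1.** If only solutions starting at $t=0$ are required to vanish, summable gains suffice even on the schedule (1.3). Use Lemma 2.3 with $a_0=a$, put $\xi_0=0$ and $\xi_k=Db^k$ for $k\ge1$, and take

$$\mathcal L_k=-\mathcal R(\xi_{k+1})\,\Pi(\xi_{k+1})\,e^{(\tau_k-t_k)A}\,\big(I-\Pi(\xi_k)\big).$$

For $k\ge1$ its norm is at most $C\exp\big(C_0Db^{k+1}-\tfrac12D^2T(b-1)b^{k-1}\big)$, which is summable for large $D$. A solution started at $0$ is therefore bounded, and by induction it satisfies $\Pi(\xi_{k+1})y(\tau_k)=0$. Since $\xi_{k+1}^2(t_{k+1}-\tau_k)\to\infty$, it tends to $0$. However, this feedback never looks again at a mode that it has cancelled. By Theorem 1.2(i), it fails to reject some disturbances.

## 5 Conclusions and possible extensions

Under (1.2), with $\omega=(0,a)$, the smallest accumulated gain is $d^2/4$ in the sense of (1.4) on every schedule with $\sigma_{k-1}/\sigma_k\to1$. This threshold depends on the degeneracy only through the distance $d$, and it does not depend on the potential.

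Only the value of the constant relies on the space dimension being one.

**Proposition 5.1.** *Let $A$ be the Dirichlet Laplacian on a smooth, bounded, connected open set $\Omega\subset\mathbb R^n$, and let $\omega\subset\Omega$ be open and nonempty. There is a finite $\Gamma_0$ such that the existence statements in Theorems 1.2(ii) and 1.4(ii) hold for every $\Gamma>\Gamma_0$. In particular, bounded gains suffice on the schedule of Corollary 1.3(a).*

*Proof.* Besides self-adjointness, compactness of the resolvent and locality of $P$, Sections 3 and 4.2 use only the second inequality of (2.1), Lemma 2.3, (2.4) and Proposition 2.5.

Take balls $\omega_0\Subset\omega_1\Subset\omega$, and $\chi\in C_c^\infty(\omega_1)$ with $0\le\chi\le1$ and $\chi=1$ near $\overline{\omega_0}$. The inequality in (2.1) follows from elliptic regularity. The bounds (2.4) follow from the Davies–Gaffney estimate $\|\mathbf 1_Ee^{t\Delta}\mathbf 1_F\|\le e^{-\operatorname{dist}(E,F)^2/(4t)}$ [5]. Lemma 2.3 is the spectral inequality of [9, 10], and Lemma 2.4 follows from it as before.

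Proposition 2.5 then holds with $M=4$ for every $\gamma\ge\Gamma_0:=4C_1+2$. Indeed, take $f=0$ on $(\sigma/2,\sigma]$, and apply Lemma 2.4 on $[\sigma/4,\sigma/2]$. ∎

Several questions remain open. We do not know whether the critical value $\Gamma=\Gamma_*$ is admissible, or whether the infimum in Corollary 1.3(a) is attained. The exact threshold for a fixed ratio $b$ in (1.3), and the best $\Gamma_0$ in Proposition 5.1, are not determined here. Finally, our feedback reads the state through functions that are small outside $\omega$ but do not vanish there. It would be interesting to know whether the threshold is unchanged when only $y|_\omega$ is measured.
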